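\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{Bounding the Error of a Learned Region of Heterogeneity\\ via a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two judges, or two doctors, may treat the same case differently. Lim et al.\ (2021) proposed an algorithm for locating the cases on which this happens, and proved that its first iteration returns a nearly optimal region. We give a simpler proof of that theorem. The idea is to clear the denominators of the empirical objective before estimating anything, so that the learned region and the true region enter only through the difference of their indicators. This replaces a four-term error decomposition by one comparison and removes one of the three probabilistic estimates. The proof quotes only the inequalities of Chebyshev and McDiarmid, and it gives a smaller bound under the same hypotheses.
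\end{abstract}

\section{Introduction}

Whether a defendant is released, or which drug a patient starts on, can depend on who handles the case. \citet{lim2021} turned the search for such cases into a learning problem. They score a region $S$ of contexts and a group $G$ of decision-makers (``agents'') by an expected conditional covariance $Q(S,G)$, and they maximize an estimate of it by updating $G$ and $S$ in turn. Their main guarantee (their Theorem~2, stated in full in their Appendix~A.6) bounds the error of the region $\hat S$ found after one round.

The estimate of $Q$ is a ratio, whose denominator counts the observations in the region. The original proof tracks this ratio separately at the true region $S^*$ and at $\hat S$. It therefore pays twice for every agent placed in the wrong group, and it needs a tail bound for an average over a random number of observations. We show that both costs can be avoided. Once the denominators are cleared, the optimality of $\hat S$ is a statement about one ordinary sample mean, and the ratio at $S^*$ never has to be estimated.

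In Section~\ref{sec:objective}, we recall the objective and its identification from observed data, for which we also give a short proof. In Section~\ref{sec:main}, we state the original bound and our smaller one, and reduce the latter to two random quantities. Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and limitations. Complete proofs are in the Appendix.

\section{Measuring Heterogeneity with Residuals}
\label{sec:objective}

\subsection{Notation}

An observation $Z=(X,A,Y)$ consists of a context $X$, a discrete agent $A$ and a decision $Y\in\{0,1\}$. We identify a region $S$ with its indicator $S(X)$, and a group $G$ with its indicator $G(A)$. The \emph{residual} is $r\coloneqq Y-\E[Y\mid X]\in[-1,1]$. For a function $h$ of $Z$, we write $P[h]$ for its population mean and $\hat P[h]$ for its sample mean. If $h$ was built from the sample, it is held fixed in $P[h]$. The two masses of a region are $P(S)$ and $\hat P(S)$. As usual, suprema are assumed measurable.

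\subsection{The Causal Objective}

Let $Y(a)$ be the decision that agent $a$ would have made.

\begin{assumption}[Consistency and no unmeasured confounding]\label{as:causal}
$Y=Y(A)$, and each $Y(a)$ is independent of $A$ given $X$.
\end{assumption}

Put $Y(\pi)\coloneqq\sum_a\P(A=a\mid X)\,\E[Y(a)\mid X]$, the expected decision if the case were reassigned at random. For $P(S)>0$, the objective is
\begin{equation}\label{eq:Q}
Q(S,G)\coloneqq\sum_{a:\,G(a)=1}\P(A=a\mid X\in S)\;\E[Y(a)-Y(\pi)\mid A=a,\ X\in S].
\end{equation}

\begin{theorem}[Identification; \citealp{lim2021}]\label{thm:id}
Under Assumption~\ref{as:causal},
\[
Q(S,G)=\frac{P[rGS]}{P(S)}=\E\big[\cov(Y,G\mid X)\mid X\in S\big].
\]
\end{theorem}

From here on we work with this expression for $Q$.

\section{Comparing Regions without Denominators}
\label{sec:main}

\subsection{One Iteration of the Algorithm}

There are $N$ agents and $n=NR$ independent observations $Z_1,\dots,Z_n$, with $R$ drawn from the law of $Z$ given $A=a$ for each $a$. The agents have equal population weights, so $\E\hat P[h]=P[h]$ for every fixed bounded $h$. This convention is implicit in the original proof, which treats the pooled data as a sample from the population. As in that proof, $\E[Y\mid X]$ is known. The empirical objective is
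\[
\hat Q(S,G)\coloneqq\hat P[rGS]/\hat P(S)\in[-1,1]\qquad(0/0\coloneqq0).
\]

The first iteration sets $\hat G(a)\coloneqq\ind{\bar r_a\ge0}$, where $\bar r_a$ is the average of the $R$ residuals of agent $a$. It then selects $\hat S$ from a class $\cS$ that contains the true region $S^*$. In their Appendix~A.6, Lim et al.\ take $\hat S$ to be a maximizer of $\hat Q(\cdot,\hat G)$ that holds a fraction $\beta$ of the sample. We use only the consequences
\begin{equation}\label{eq:output}
\hat S\in\cS,\qquad \hat Q(\hat S,\hat G)\ge\hat Q(S^*,\hat G),\qquad \hat P(\hat S)=\beta .
\end{equation}
Neither $\beta'\coloneqq\hat P(S^*)$ nor $P(\hat S)$ is required to equal $\beta$.

\subsection{The Generalization Bound}

Fix $S^*\in\cS$ with $P(S^*)=\beta>0$, a group $G^*$, and constants $\alpha,\omega>0$. The model of Lim et al.\ is the following.

\begin{assumption}[Two policies]\label{as:groups}
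$\E[Y\mid X,A]$ equals $\E[Y\mid X,G^*(A)]$ when $X\in S^*$, and equals $\E[Y\mid X]$ otherwise.
\end{assumption}

\begin{assumption}[Separation]\label{as:sep}
At each $x\in S^*$, the mean $\E[r\mid X=x,\,G^*(A)=g]$ is above $\alpha$ for $g=1$ and below $-\alpha$ for $g=0$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cover}
$\P(X\in S^*\mid A=a)>\omega\beta$ for each agent $a$.
\end{assumption}

We need Assumptions~\ref{as:groups} and~\ref{as:sep} only through their immediate consequence
\begin{equation}\label{eq:sign}
(2G^*(A)-1)\,\E[r\mid X,A]\ \ge\ \alpha\,S^*(X).
\end{equation}
Multiplying by $G^*S$ and averaging shows that $P[rG^*S]\ge0$ for every region $S$. With independent uniform signs $\sigma_i$, define
\[
\eta\coloneqq\exp\left(-\frac{R\alpha^2\beta^2\omega^2}{2}\right),\qquad
\cR\coloneqq\E_\sigma\sup_{S\in\cS}\frac1n\sum_{i=1}^n\sigma_iS(X_i).
\]
Thus $\cR$ is the empirical Rademacher complexity of $\cS$. All statements and proofs below remain valid if $\cR$ denotes its expectation instead.

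The full version of the original theorem says that, under the hypotheses of Theorem~\ref{thm:main} below, the error $Q(S^*,G^*)-Q(\hat S,G^*)$ is with probability at least $1-\delta$ no larger than
\begin{equation}\label{eq:old}
\begin{split}
\epsilon_0\coloneqq{}&\sqrt{\frac{2\ln(3/\delta)}{\beta' n}}
+\left(\frac1{\beta'}+\frac1\beta\right)\left(\eta+\sqrt{\frac{3\eta(1-\eta)}{\delta N}}\right)\\
&+\abs{\frac1{\hat P(\hat S)}-\frac1{P(\hat S)}}
+\frac1{P(\hat S)}\left(2\cR+4\sqrt{\frac{2\ln(12/\delta)}{n}}\right).
\end{split}
\end{equation}
Throughout, a bound with a zero denominator is read as vacuous.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:causal}--\ref{as:cover} hold, let $R>2\ln2/(\alpha^2\beta^2\omega^2)$, and let $0<\delta<1$. With probability at least $1-\delta$, every $\hat S$ satisfying \eqref{eq:output} has $Q(S^*,G^*)-Q(\hat S,G^*)\le\epsilon$, where
\[
\epsilon\coloneqq\frac1\beta\left(\eta+\sqrt{\frac{2\eta(1-\eta)}{\delta N}}\right)
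+\abs{\frac1{\hat P(\hat S)}-\frac1{P(\hat S)}}
+\frac1{P(\hat S)}\left(2\cR+3\sqrt{\frac{2\ln(2/\delta)}{n}}\right).
\]
\end{theorem}

Term by term, $\epsilon\le\epsilon_0$: both contributions involving $\beta'$ are gone, and no constant has increased. So Theorem~\ref{thm:main} contains the full original theorem, and with it the main-text version, which is the case $\beta'=P(\hat S)=\beta$.

\subsection{Reduction to Two Quantities}

Write $W\coloneqq rG^*$ and define
\[
M\coloneqq\frac1N\sum_{a=1}^N\ind{\hat G(a)\ne G^*(a)},\qquad
\Phi\coloneqq\abs{\beta'-\beta}+\sup_{S\in\cS}\,(\hat P-P)\big[W(S-S^*)\big].
\]
The first is the fraction of misgrouped agents. The second collects all the remaining sampling error. It contains no ratio and does not involve $\hat G$.

\begin{proposition}\label{prop:compare}
For every sample and every $\hat S$ satisfying \eqref{eq:output},
\[
Q(S^*,G^*)-Q(\hat S,G^*)\ \le\ \frac M\beta+\abs{\frac1\beta-\frac1{P(\hat S)}}+\frac{\Phi}{P(\hat S)} .
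\]
\end{proposition}

Informally, clearing denominators in \eqref{eq:output} costs $\abs{\beta'-\beta}$. Correcting the groups then costs $M$ just once, because $|\hat S-S^*|\le1$. One observation can move $\Phi$ by only $3/n$, so a single application of McDiarmid's inequality controls all of $\Phi$.

\section{Related Work}
\label{sec:related}

\textbf{Regions of Heterogeneity}: The model, the algorithm, Theorem~\ref{thm:id} and the bound \eqref{eq:old} are due to \citet{lim2021}, and theirs is the only earlier proof we know. Our Lemma~\ref{lem:M}, on misgrouped agents, is their argument, which we reprove. Their proof also applies a Rademacher generalization theorem and the Lipschitz contraction lemma \citep[Theorem~26.5 and Lemma~26.9]{ssbd} at $\hat S$, and Hoeffding's inequality to the ratio $\hat Q(S^*,G^*)$. This last step needs more justification than it receives. The number of observations in $S^*$ is random, and given that number, the mean of the ratio need not be $Q(S^*,G^*)$ when agents see $S^*$ at different rates. It is the step that Proposition~\ref{prop:compare} removes.

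\medskip\noindent
\textbf{Ratios and Mass Constraints}: Turning a comparison of ratios into a linear inequality is the basic device of fractional programming \citep{dinkelbach}. \citet{clemencon} study the selection of a set that holds a prescribed fraction of the sample. They work with an unnormalized risk, i.i.d.\ data and observed labels.

\medskip\noindent
\textbf{Rademacher Averages}: Lemma~\ref{lem:Phi} follows the standard combination of symmetrization and bounded differences \citep{koltchinskii,bartlett}. We write it out because our observations are not identically distributed. The convexity argument that removes the weights is the classical proof of Kahane's contraction principle \citep[Theorem~4.4]{ledoux}.

\section{Discussion}
\label{sec:discussion}

The guarantee for the learned region rests on one deterministic comparison and two tail bounds. The comparison uses nothing about how $\hat G$ was obtained, so any grouping rule with a bound on $M$ can be substituted. We keep the idealizations of the original analysis: $\E[Y\mid X]$ is known, and the region step achieves \eqref{eq:output}, which an arbitrary regression routine need not do.

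In practice, ties or rounding can make $\hat P(\hat S)$ exceed $\beta$. The original proof takes the two to be equal, but the formula \eqref{eq:old} makes sense without this. Appendix~\ref{app:ties} shows that it remains a valid bound in that case too.

\appendix
\section*{Appendix}

\begin{itemize}
\item \textbf{Proofs}: Appendix~\ref{app:proofs} proves Theorem~\ref{thm:id}, Proposition~\ref{prop:compare} and Theorem~\ref{thm:main}.
\item \textbf{Oversized Regions}: Appendix~\ref{app:ties} is an extension to $\hat P(\hat S)\ge\beta$. Nothing in Appendix~\ref{app:proofs} depends on it.
\end{itemize}

\section{Proofs of the Main Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

Conditional independence and consistency give $Y(\pi)=\sum_a\E[\ind{A=a}Y(a)\mid X]=\E[Y\mid X]$. Hence $Y(a)-Y(\pi)=r$ on the event $A=a$, and the $a$-th summand of \eqref{eq:Q} is $\E[r\ind{A=a}\mid X\in S]$. Summing gives the first equality. The second follows from
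$\E[rG\mid X]=\E[YG\mid X]-\E[Y\mid X]\,\E[G\mid X]$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

By \eqref{eq:output}, and since $\beta'\hat Q(S^*,\hat G)=\hat P[r\hat GS^*]$ and $|\hat Q|\le1$,
\begin{equation}\label{eq:clear}
\hat P[r\hat G\hat S]=\beta\,\hat Q(\hat S,\hat G)\ \ge\ \beta\,\hat Q(S^*,\hat G)\ \ge\ \hat P[r\hat GS^*]-\abs{\beta'-\beta}.
\end{equation}
That is, $\hat P[r\hat G(\hat S-S^*)]\ge-\abs{\beta'-\beta}$. Since $|r(\hat S-S^*)|\le1$, replacing $\hat G$ by $G^*$ changes the left side by at most $\hat P[\,|\hat G-G^*|\,]=M$. Replacing $\hat P$ by $P$ then lowers it by at most the supremum in $\Phi$. Therefore
\[
P[W(\hat S-S^*)]\ \ge\ -M-\Phi .
\]
Put $u\coloneqq P[WS^*]=\beta\,Q(S^*,G^*)$. Both $u$ and $M$ lie in $[0,1]$, so $|u-M|\le1$ and
\[
Q(\hat S,G^*)\ \ge\ \frac{u-M}{P(\hat S)}-\frac{\Phi}{P(\hat S)}
\ \ge\ \frac{u-M}{\beta}-\abs{\frac1\beta-\frac1{P(\hat S)}}-\frac{\Phi}{P(\hat S)} .
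\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use the inequality of \citet{mcdiarmid}. Let $F$ be a function of $k$ independent variables, not necessarily identically distributed, and suppose that changing any one of them changes $F$ by at most $c$. Then
\begin{equation}\label{eq:mcd}
\P(F\ge\E F+x)\le\exp\left(-\frac{2x^2}{kc^2}\right)\qquad(x\ge0).
\end{equation}

\begin{lemma}\label{lem:M}
For $0<\rho<1$, with probability at least $1-\rho$ we have $M\le\eta+\sqrt{\eta(1-\eta)/(\rho N)}$.
\end{lemma}

\begin{proof}
If agent $a$ is misgrouped, then $F\coloneqq(1-2G^*(a))\,\bar r_a\ge0$. By \eqref{eq:sign} and Assumption~\ref{as:cover}, $\E F\le-\alpha\beta\omega$. So \eqref{eq:mcd}, with $k=R$ and $c=2/R$, bounds the probability of misgrouping $a$ by $\eta$. These events are independent across agents, and the condition on $R$ says that $\eta<1/2$. Hence $\E M\le\eta$ and $\var M\le\eta(1-\eta)/N$, and Chebyshev's inequality gives the result.
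\end{proof}

\begin{lemma}\label{lem:Phi}
For $0<\rho\le1/2$, with probability at least $1-\rho$ we have $\Phi\le2\cR+3\sqrt{2\ln(1/\rho)/n}$.
\end{lemma}

\begin{proof}
\textbf{Bounding the mean}: We have $\E\abs{\beta'-\beta}\le\sqrt{\var\beta'}\le1/(2\sqrt n)$. The term $(\hat P-P)[WS^*]$ comes out of the supremum and has mean zero. For the rest, put $h_S\coloneqq WS$ and let $(Z_i')$ be an independent copy of the sample, with $Z'_i$ drawn from the same agent as $Z_i$. Swapping $Z_i$ with $Z'_i$ preserves the joint law. By Jensen's inequality and this symmetry,
\[
\E\sup_S(\hat P-P)[h_S]
\le\E\sup_S\frac1n\sum_i\sigma_i\big(h_S(Z_i)-h_S(Z_i')\big)
\le2\,\E\sup_S\frac1n\sum_i\sigma_iW(Z_i)S(X_i).
\]
Given the sample, $w\mapsto\E_\sigma\sup_S\sum_i\sigma_iw_iS(X_i)$ is convex on $[-1,1]^n$, and it has the same value at every vertex. So replacing each $W(Z_i)$ by $1$ cannot decrease the right side. It follows that $\E[\Phi-2\cR]\le1/(2\sqrt n)$.

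\textbf{Bounding the deviation}: Changing one observation moves $\abs{\beta'-\beta}$ by at most $1/n$, the supremum in $\Phi$ by at most $2/n$, and $2\cR$ by at most $2/n$. By \eqref{eq:mcd} with $k=n$ and $c=5/n$, with probability at least $1-\rho$,
\[
\Phi-2\cR\le\frac1{2\sqrt n}+5\sqrt{\frac{\ln(1/\rho)}{2n}}\le6\sqrt{\frac{\ln(1/\rho)}{2n}}=3\sqrt{\frac{2\ln(1/\rho)}{n}},
\]
where we used $\ln(1/\rho)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=\delta/2$ in both lemmas and substitute into Proposition~\ref{prop:compare}.
\end{proof}

\section{Oversized Regions: An Extension}
\label{app:ties}

If $\hat S$ holds more than a fraction $\beta$ of the sample, the ratio at $S^*$ reappears, with coefficient $1-\beta/\hat P(\hat S)$. To handle its random denominator we use Bernstein's inequality \citep[Chapter~2]{blm}: if $\zeta_i$ are independent, $|\zeta_i-\E\zeta_i|\le b$ and $\sum_i\var\zeta_i\le V$, then for $x>0$,
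\[
\P\Big(\sum_i(\zeta_i-\E\zeta_i)\ge x\Big)\le\exp\left(-\frac{x^2}{2V+2bx/3}\right).
\]

\begin{proposition}
Keep the hypotheses of Theorem~\ref{thm:main}, but weaken the last condition in \eqref{eq:output} to $\hat P(\hat S)\ge\beta$. Then $Q(S^*,G^*)-Q(\hat S,G^*)\le\epsilon_0$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Write $q=Q(S^*,G^*)$, $\hat q=\hat Q(S^*,G^*)$, $t=\hat Q(S^*,\hat G)$, $p=P(\hat S)$ and $\hat p=\hat P(\hat S)$. Only samples with $\beta',p>0$ need to be considered.

\textbf{The comparison}: Now $\hat P[r\hat G\hat S]\ge\hat p\,t$, so the right side of \eqref{eq:clear} gains the term $(\hat p-\beta)t$. As before, $P[W\hat S]\ge z-\Phi$, where $z\coloneqq\beta q+(\hat p-\beta)t-M\le1$. Hence
\[
Q(\hat S,G^*)\ge\frac z{\hat p}-\abs{\frac1{\hat p}-\frac1p}-\frac\Phi p .
\]
For $z\ge0$ this follows from $|z|\le1$. For $z<0$ it holds because $Q(\hat S,G^*)\ge0$ and $\Phi\ge0$. Since $q-z/\hat p=(1-\beta/\hat p)(q-t)+M/\hat p$ and $t\ge\hat q-M/\beta'$, we obtain
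\[
q-Q(\hat S,G^*)\le\max(q-\hat q,0)+\left(\frac1{\beta'}+\frac1\beta\right)M+\abs{\frac1{\hat p}-\frac1p}+\frac\Phi p .
\]
Apply Lemma~\ref{lem:M} with $\rho=\delta/3$ and Lemma~\ref{lem:Phi} with $\rho=\delta/12$. Put $L=\ln(3/\delta)$ and $s=\sqrt{2L/(\beta n)}$. It remains to show that $q-\hat q\le s\sqrt{\beta/\beta'}$, except with probability at most $7\delta/12$.

\textbf{Reducing to $s\le1/2$}: The error is at most $q$, and $0\le q\le1/4$ by \eqref{eq:sign} and Theorem~\ref{thm:id}. So the proposition is trivial unless $3\eta(1-\eta)/(\delta N)\le1/2$. In that case $\eta<1/2$ gives $3/\delta\le N/\eta\le\eta^{-N}$. Thus $L\le n\alpha^2\beta^2\omega^2/2$ and $s\le\alpha\omega$. Averaging Assumption~\ref{as:cover} over agents gives $\omega\le1$. By \eqref{eq:sign} and $\E[\,|r|\mid X]\le1/2$, we have $\alpha\beta\le P[\,|r|S^*]\le\beta/2$. Hence $s\le1/2$.

\textbf{Bounding the ratio}: For $\tau\in\{0,s\}$, let $\zeta=(q-\tau-W)S^*$. It takes values in $[q-\tau-1,\,q-\tau+1]$. Since $\E[r^2\mid X]\le1/4$,
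\[
P[\zeta]=-\tau\beta,\qquad P[\zeta^2]=\beta\big(\var(W\mid X\in S^*)+\tau^2\big)\le\beta/2 .
\]
Bernstein's inequality with $b=2$, $V=\beta n/2$ and $x=s\beta n$ gives
\[
\P\big((\hat P-P)[\zeta]\ge s\beta\big)\le\exp\left(-\frac{2L}{1+4s/3}\right)\le(\delta/3)^{6/5}.
\]
The two values of $\tau$ together account for probability at most $2\cdot3^{-6/5}\delta<7\delta/12$. Outside these events, $\beta'(q-\hat q)\le s\beta+\tau(\beta'-\beta)$ for both values of $\tau$. Therefore
\[
\beta'(q-\hat q)\le s\min(\beta,\beta')\le s\sqrt{\beta\beta'},
\]
as required.
\end{proof}

\end{document}
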